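\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the value of zero-sum stochastic differential games\\ with multi-dimensional BSDE payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum stochastic differential games with jumps whose payoff is one component of an $m$-dimensional backward stochastic differential equation (BSDE). The driver is Lipschitz and does not depend on the martingale integrands. This is what becomes of the game of Luo, Li, Li and Wei for coupled HJB-Isaacs systems when all regimes share the same dynamics and the players do not observe the auxiliary regime chain.

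For drivers $g(y)+\ell(t,x,u,v)$ and strategies that are nonanticipative at stopping times, we find all Lipschitz couplings $g$ for which Isaacs' condition, imposed on all linear combinations of the running payoffs, guarantees a value. The component in question must be uncoupled or belong to a closed affine subsystem. For every other $g$ there is a turn-based game whose lower value is strictly larger than its upper value.

We then prove that, along every time partition, the game has a value in mixed strategies. This needs neither Isaacs' condition nor monotonicity of the driver. If the diffusion and jump coefficients are not controlled, these values converge as the mesh tends to zero. If moreover Isaacs' condition holds jointly at every finite set of states, the limit is the mixed value of the game in which the players choose their own partitions. For no fixed $k$ is the condition at $k$ states sufficient for this, even when $m=2$.
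\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and an integer $m\ge2$, put $\mathbf M=\{1,\dots,m\}$, and let $U$, $V$ be compact metric spaces. This paper is about the game in which two players, with controls $u$ in $U$ and $v$ in $V$, drive the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_t&=b(t,X_t,u_t,v_t)dt+\sigma(t,X_t,u_t,v_t)dB_t+\int_E\gamma(t,X_{t-},u_t,v_t,e)\tilde\mu(dt,de), &&X_0=x_0,\\
dY_t&=-f(t,X_t,Y_t,u_t,v_t)dt+Z_tdB_t+\int_EK_t(e)\tilde\mu(dt,de), &&Y_T=\Phi(X_T).
\end{aligned}\right.
\end{equation}
Here $B$ is a Brownian motion, $\tilde\mu$ is a compensated Poisson random measure, and $Y=(Y^1,\dots,Y^m)$ takes values in $\R^m$. For a given $i\in\mathbf M$, Player I maximizes $Y_0^i$ and Player II minimizes it.

For a scalar BSDE, Buckdahn, Hu and Li \cite{BHL} proved that the game has a value under Isaacs' condition, extending the results of \cite{FS,BL} for diffusions. Luo, Li, Li and Wei \cite{LLLW} raised the case of a multi-dimensional backward equation. They treated it with the transformation of Pardoux, Pradeilles and Rao \cite{PPR}, which Buckdahn and Hu \cite{BH} had used for one player. A second Poisson measure $N$ drives a Markov chain on $\mathbf M$, called the regime, and this chain folds the $m$ components into one scalar BSDE. The resulting game represents a system of coupled HJB-Isaacs equations and has a value under Isaacs' condition.

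The players of \cite{LLLW}, however, observe $N$, and $N$ does not occur in \eqref{sys}. Our question is the following.

\smallskip
\emph{Does the value survive if the players are not shown the auxiliary measure $N$?}
\smallskip

\noindent When the dynamics do not depend on the regime, hiding $N$ gives back exactly the game \eqref{sys}; see Proposition \ref{bridge}. So this is also the question whether the game for the multi-dimensional BSDE itself has a value.

With one player, the optimization of a multi-dimensional BSDE is a standard model of time inconsistency. It was studied by Karnam, Ma and Zhang \cite{KMZ} and, through set valued HJB equations, by \.I\c{s}eri and Zhang \cite{IZ}. Cosso and Pham \cite{CP} considered zero-sum games whose data depend nonlinearly on the law of the state. In \eqref{sys} the nonlinearity acts instead on conditional expectations at all times. For scalar BSDEs, Buckdahn, Li and Quincampoix \cite{BLQ} obtained a limit value in randomized strategies without Isaacs' condition, by dynamic programming. We know of no general result on the existence of a value for \eqref{sys} with a nonlinear coupling. Our contribution has three parts.

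(i) We keep the strategies of \cite{BHL,LLLW} and take $f=g(y)+\ell(t,x,u,v)$. Theorem \ref{rigid} characterizes the Lipschitz couplings $g$ for which Isaacs' condition, imposed on all linear combinations of the components of $\ell$, guarantees a value. Either $g_i$ depends on $y_i$ only, or $Y^i$ belongs to a closed affine subsystem. Both cases reduce to a scalar game. For any other $g$ the lower value can \emph{exceed} the upper value, even if the state is uncontrolled and only one player acts at each point. The reason is that two players who act on disjoint events cannot see each other's actions, while a nonlinear coupling makes these actions interact. This mechanism is known from finite stochastic games with branching-time or multiple objectives \cite{BBFK,CFKSW}. What is new is that every coupling outside the two cases produces it.

(ii) We show that a private initial lottery, averaged after the BSDE is solved, restores the value. Along a fixed partition this holds for every Lipschitz driver, with all coefficients controlled and without Isaacs' condition (Theorem \ref{mixed}). The payoff is not affine in the law of the play, so we cannot apply a minimax theorem to that law. We prove instead that the payoff is a uniform limit of Hilbert space inner products, in which each factor depends on the strategy of one player only. If $\sigma$ and $\gamma$ are uncontrolled, the values converge as the mesh tends to zero (Theorem \ref{limit}-(i)).

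(iii) Still for uncontrolled $\sigma$ and $\gamma$, we let the players choose their own partitions. The mixed value then exists if Isaacs' condition holds jointly at any finite number of states (Theorem \ref{limit}-(ii)). No bound on this number suffices (Theorem \ref{order}). The same assumptions give a value in pure strategies if these are nonanticipative at deterministic times only, as in \cite{FS} (Theorem \ref{det}). Hence the two usual notions of strategy are not interchangeable for \eqref{sys}.

We do not treat drivers that depend on $(Z,K)$, or dynamics that depend on the regime. The passage to continuous time with controlled $\sigma$ or $\gamma$ is left open.

Section 2 fixes the setting and relates \eqref{sys} to \cite{LLLW}. Section 3 contains the characterization in (i). Section 4 is devoted to (ii) and (iii), with one estimate deferred to the Appendix.

\section{Preliminaries}

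\subsection{Notations and assumptions}

We work on the Wiener-Poisson space $(\Omega,\mathcal F,\mathbb F,P)$ of \cite{BHL}, which is the space of \cite{LLLW} without the factor that carries $N$. It supports a $d$-dimensional Brownian motion $B$, $d\ge1$, and an independent Poisson random measure $\mu$ with marks in a punctured Euclidean space $E$. The compensator of $\mu$ is $dt\,\nu(de)$, where $\int_E(1\wedge|e|^2)\nu(de)<\infty$. Both are indexed by the whole real line, so $\mathcal F_0$ is not trivial. We write $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

The controls of the two players are the predictable processes on $[0,T]$ with values in $U$ and in $V$. They form the sets $\mathcal U$ and $\mathcal V$. Points of $\R^m$ are columns, the letters $p,q$ denote rows, and $\mathbf e_i$ is the $i$-th unit row. The state $X$ takes values in $\R^n$. The following assumptions are always in force.

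\begin{description}
\item[$(\mathbf{H1})$] The functions $b,\sigma,\gamma$ are measurable, and continuous in $(t,u,v)$. The functions $b,\sigma$ are $L$-Lipschitz in $x$. The function $\gamma$ is $L(1\wedge|e|)$-Lipschitz in $x$, and $|\gamma(t,0,u,v,e)|\le L(1\wedge|e|)$.
\item[$(\mathbf{H2})$] The function $f:[0,T]\times\R^n\times\R^m\times U\times V\to\R^m$ is continuous, and $L$-Lipschitz in $(x,y)$. The function $\Phi:\R^n\to\R^m$ is $L$-Lipschitz.
\end{description}

No monotonicity of $f$ in $y$ is required. For each $(u,v)\in\mathcal U\times\mathcal V$, system \eqref{sys} has a unique square integrable solution, see \cite{BBP}. It satisfies
\begin{equation}\label{cond}
Y_t=\E_t\Big[\Phi(X_T)+\int_t^Tf(s,X_s,Y_s,u_s,v_s)ds\Big].
\end{equation}
The usual moment estimates give a constant $C$, independent of the controls, such that
\begin{equation}\label{mom}
\sup_{t\in[0,T]}\E\big[|X_t|^4+|Y_t|^4\big]\le C .
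\end{equation}
We put $J_i(u,v):=Y_0^i$. For $\phi\in C^2(\R^n)$ with bounded derivatives of orders one and two, we let
$$\mathcal L_{u,v}\phi(t,x):=D\phi(x)b+\tfrac12\tr\big(\sigma\sigma^*D^2\phi(x)\big)+\int_E\big[\phi(x+\gamma)-\phi(x)-D\phi(x)\gamma\big]\nu(de),$$
where the coefficients are evaluated at $(t,x,u,v)$.

\subsection{The multi-dimensional BSDE and the hidden regime}

We recall the payoff of \cite[Section 3]{LLLW} for our coefficients. Let $N(1),\dots,N(m-1)$ be independent Poisson processes of rate $\lambda$, independent of $(B,\mu)$. The regime is $\iota_t=i+\sum_l lN_t(l)$, where indices are taken modulo $m$. Define $\tilde f_j$ by
$$\tilde f_j\big(t,x,y_j,(y_{j+l}-y_j)_{1\le l\le m-1},u,v\big)=f_j(t,x,y,u,v).$$
The payoff is $\bar Y_0$, where $(\bar Y,H,\bar Z,\bar K)$ solves the scalar equation
\begin{equation}\label{scalar}
d\bar Y_t=-\tilde f_{\iota_t}(t,X_t,\bar Y_t,H_t,u_t,v_t)dt+\sum_{l=1}^{m-1}H_t(l)dN_t(l)+\bar Z_tdB_t+\int_E\bar K_t(e)\tilde\mu(dt,de)
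\end{equation}
with $\bar Y_T=\Phi_{\iota_T}(X_T)$. In \cite{LLLW} the controls may depend on $N$.

\begin{proposition}\label{bridge}
If $u$ and $v$ do not depend on $N$, then $\bar Y_0=J_i(u,v)$.
\end{proposition}

\begin{proof}
Put $\bar Y_t=Y_t^{\iota_t}$, $\bar Z_t=Z_t^{\iota_{t-}}$, $\bar K_t=K_t^{\iota_{t-}}$ and $H_t(l)=Y_{t-}^{\iota_{t-}+l}-Y_{t-}^{\iota_{t-}}$. By independence, $Y$ and $N$ have no common jumps. Between the jumps of $N$, the process $\bar Y$ follows one component of \eqref{sys}. At a jump of $N(l)$ it moves by $H_t(l)$. Thus these square integrable processes solve \eqref{scalar}, whose solution is unique by \cite[Theorem 2.1]{LLLW}.
\end{proof}

\section{Games with Nonanticipative Strategies}

We use the notion of strategy of \cite{BL,BHL,LLLW}.

\begin{definition}\label{strat}
A map $\beta:\mathcal U\to\mathcal V$ is a strategy for Player II if the following holds for every stopping time $S$ with values in $[0,T]$: whenever $u=u'$ $dt\otimes P$-a.e.\ on $[[0,S]]$, also $\beta(u)=\beta(u')$ $dt\otimes P$-a.e.\ on $[[0,S]]$. Strategies $\alpha:\mathcal V\to\mathcal U$ for Player I are defined symmetrically.
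\end{definition}

The lower and the upper value are, respectively,
\begin{equation}\label{values}
W_i^-:=\essinf_\beta\esssup_{u\in\mathcal U}J_i(u,\beta(u)),\qquad W_i^+:=\esssup_\alpha\essinf_{v\in\mathcal V}J_i(\alpha(v),v).
\end{equation}
Relations between them are understood $P$-a.s. For a scalar BSDE we shall use the following result of \cite[Sections 4 and 5]{BHL}: under $(\mathbf{H1})$ and $(\mathbf{H2})$, the two values are equal if, for all $(t,x,y)$ and $\phi$, the function $\mathcal L_{u,v}\phi(t,x)+f(t,x,y,u,v)$ satisfies $\max_u\min_v=\min_v\max_u$.

Let $g:\R^m\to\R^m$ be Lipschitz. By a \emph{$g$-game} we mean any choice of $n,U,V,x_0$ and of coefficients satisfying $(\mathbf{H1})$ and $(\mathbf{H2})$, with a driver of the form
$$f(t,x,y,u,v)=g(y)+\ell(t,x,u,v).$$
For such games we consider Isaacs' condition in the following form.
\begin{description}
\item[$(\mathbf I)$] For all $(t,x)$, all $\phi$ as above and all rows $q$,
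$$\max_{u\in U}\min_{v\in V}\big\{\mathcal L_{u,v}\phi(t,x)+q\,\ell(t,x,u,v)\big\}=\min_{v\in V}\max_{u\in U}\big\{\mathcal L_{u,v}\phi(t,x)+q\,\ell(t,x,u,v)\big\}.$$
\end{description}
The choices $q=\mathbf e_1,\dots,\mathbf e_m$ already make the two HJB-Isaacs systems of \cite{LLLW} coincide. A $g$-game is \emph{turn-based} if at each $(t,x)$ the coefficients $b,\sigma,\gamma,\ell$ are all independent of $u$ or all independent of $v$. Turn-based games satisfy $(\mathbf I)$.

\begin{theorem}\label{rigid}
Let $g:\R^m\to\R^m$ be Lipschitz and let $i\in\mathbf M$. The following statements are equivalent.

{\rm(a)} $W_i^-=W_i^+$ in every $g$-game that satisfies $(\mathbf I)$.

{\rm(b)} $W_i^-\le W_i^+$ in every turn-based $g$-game.

{\rm(c)} Either $g_i(y)$ depends on $y_i$ only, or there are a matrix $A$ and a linear space $\Pi$ of rows such that
\begin{equation}\label{aff}
\mathbf e_i\in\Pi,\qquad \Pi A\subset\Pi,\qquad p\,g(y)=p\,g(0)+pAy\quad\text{for all }p\in\Pi,\ y\in\R^m.
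\end{equation}
\end{theorem}

\begin{remark}
Suppose that no $g_i$ is a function of $y_i$ alone. This is the case under assumption $(\mathbf{H3})$ of \cite{LLLW} when its constant $\alpha$ is positive. Then {\rm(a)} holds for all $i$ if and only if $g$ is affine.
\end{remark}

Call a row $p\ne0$ \emph{flat} if the function $z\mapsto p\,g(y+zw)$ is affine on $\R$ for all $y,w\in\R^m$ with $pw=0$. The main step towards Theorem \ref{rigid} is the following construction.

\begin{proposition}\label{gap}
Let $g$ be differentiable at $y^0$, let $A=Dg(y^0)$, and let $r\in(0,T)$. If $p=\mathbf e_i\exp(rA)$ is not flat, there is a turn-based $g$-game with $W_i^->W_i^+$. In this game the state is uncontrolled, and $\ell$ is the sum of a function of $(t,x,u)$ and a function of $(t,x,v)$.
\end{proposition}

\begin{proof}
The game has three phases. Until time $r$ the process $Y$ stays close to $y^0$, so that the payoff is essentially $\E_0[pY_r]$ plus a constant. Then, on a rare event, $Y$ spends a short time in a region where $p\,g$ is curved. Finally a fair coin decides which player acts.

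\smallskip
\emph{Step 1: a point of strict convexity.} There are $y'$ and $w$ with $pw=0$ such that $\phi(z)=p\,g(y'+zw)$ is not affine. Replacing $(Y,g(y),\ell,\Phi,y^0)$ by $(-Y,-g(-y),-\ell,-\Phi,-y^0)$ and exchanging the players turns $(W_i^-,W_i^+)$ into $(-W_i^+,-W_i^-)$, leaves $A$ unchanged, and allows us to replace $\phi$ by $-\phi$. So we may assume that $\phi$ is not concave.

Then there are $z_1<z_2$ such that $\phi$ lies strictly below its chord $\phi_0$ somewhere in $(z_1,z_2)$. For small $c>0$, the function $\phi(z)-\phi_0(z)-c(z-z_1)(z-z_2)$ attains its minimum over $[z_1,z_2]$ at an interior point. Moving $y'$ to this point and rescaling $w$, we obtain $a\in\R$ and a new $c>0$ such that
\begin{equation}\label{psi}
\psi(z):=p\big[g(y'+zw)-g(y')\big]-az\ \ge\ cz^2,\qquad |z|\le1 .
\end{equation}

\emph{Step 2: the game.} Let $0<\tau<\min\{1,r,(T-r)/3\}$, $0<\eps<1$ and $\delta=\eps\tau^2$. Below, $C$ and the constants in $O(\cdot)$ are deterministic and independent of $\tau$, $\eps$ and the controls. Put $r'=r+\tau$. Let $\theta_1,\theta_2,\theta_3$ be continuous probability densities supported in
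$$[r-\delta,r],\qquad[r',r'+\delta],\qquad[r'+\delta,r'+2\delta],$$
respectively. The state is $X=(X^1,X^2)$, where $X_t^j=\int_0^t\sqrt{\theta_j(s)}\,dB_s^1$. The variables $\xi_j:=X_T^j$ are standard normal. Choose $x_\eps$ such that the event $G=\{\xi_1>x_\eps\}$ has probability $\eps$, and set
$$\chi(x)=1\wedge\frac{(x-x_\eps)^+}{\delta},\qquad\chi_\pm(x)=1\wedge x^\pm,\qquad\kappa=\E[\chi_+(\xi_2)]=\E[\chi_-(\xi_2)]>0 .$$
Fix a column $\hat w$ with $p\hat w=1$ and put $w_\tau=w-\tau a\hat w$, so that $pw_\tau=-\tau a$. Let $\bar y$ be a $C^1$ path that equals $y^0$ on $[0,r-\delta]$ and $y'$ on $[r,T]$. We take $U=V=[-1,1]$, $\Phi\equiv y'$ and
$$\ell(t,x,u,v)=-\frac{d\bar y}{dt}(t)-g(\bar y(t))+\theta_3(t)\chi(x_1)\big(\chi_+(x_2)u+\chi_-(x_2)v\big)w_\tau .$$
This is a turn-based $g$-game of the stated form.

\smallskip
\emph{Step 3: expansion of the payoff.} For controls $(u,v)$, define the martingale
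$$M_t=\E_t\Big[\chi_+(\xi_2)\int_0^T\theta_3(s)u_s\,ds+\chi_-(\xi_2)\int_0^T\theta_3(s)v_s\,ds\Big],\qquad|M_t|\le1 .$$
We claim that
\begin{equation}\label{expand}
\Big|J_i(u,v)-y_i^0-\E_0\Big[\one_G\int_r^{r'}\psi(M_t)dt\Big]\Big|\le\eta:=\eps\big(C\tau^2+\varpi(\eps)\big),
\end{equation}
where $\varpi(\eps)\to0$ as $\eps\to0$, and $\varpi$ does not depend on $\tau$ or on the controls.

Let $D=Y-\bar y$ and $\bar g(t,z)=g(\bar y(t)+z)-g(\bar y(t))$. Then $|\bar g(t,z)|\le C|z|$, and \eqref{cond} becomes
$$D_t=\E_t\int_t^T\Big(\bar g(s,D_s)+\theta_3(s)\chi(\xi_1)\big(\chi_+(\xi_2)u_s+\chi_-(\xi_2)v_s\big)w_\tau\Big)ds .$$
We have $\chi(\xi_1)\le\one_G$. Gronwall's lemma, applied to $s\mapsto\E_t|D_s|$, shows that $D=0$ after $r'+2\delta$ and that $|D_t|\le C\,\E_t[\one_G]$ for all $t$. In particular $|D|\le C$, and
\begin{equation}\label{apriori}
|D_t|\le C\eps\quad\text{for }t\le r-\delta,\qquad\quad|D_t|\le C\one_G\quad\text{for }t\ge r .
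\end{equation}

Consider the event $G'=\{\chi(\xi_1)=1\}\in\mathcal F_r$. On $G'$ we have $D_{r'}=M_{r'}w_\tau+O(\delta)$, and hence $D_t=M_tw+O(\tau)$ for $t\in[r,r']$. Since $\delta\le\tau^2$ and $M$ is a martingale, it follows that on $G'$
$$pD_r=-\tau aM_r+\E_r\int_r^{r'}p\big[g(y'+M_tw)-g(y')\big]dt+O(\tau^2)=\E_r\int_r^{r'}\psi(M_t)dt+O(\tau^2).$$
Outside $G$ we have $D_r=0$. The events $G$ and $G'$ are independent of $\mathcal F_0$, and $P(G\setminus G')\le\delta$. Therefore
\begin{equation}\label{middle}
\E_0[pD_r]=\E_0\Big[\one_G\int_r^{r'}\psi(M_t)dt\Big]+O(\eps\tau^2).
\end{equation}

Finally, let $p_t=\mathbf e_i\exp(tA)$. The product rule for $p_tD_t$ on $[0,r]$ gives
$$J_i(u,v)-y_i^0=\E_0[pD_r]+\E_0\int_0^rp_t\big(\bar g(t,D_t)-AD_t\big)dt .$$
For $t\le r-\delta$ we have $\bar g(t,z)-Az=g(y^0+z)-g(y^0)-Az=o(|z|)$. By \eqref{apriori}, this part of the integral is bounded by $\eps\varpi(\eps)$. The remaining part is $O(\delta)$. Together with \eqref{middle}, this proves \eqref{expand}.

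\smallskip
\emph{Step 4: the two values.} Put $r''=r'+\delta$. The variable $\xi_2$ is $\mathcal F_{r''}$-measurable and independent of $\mathcal F_{r'}$.

Let $\beta$ be a strategy for Player II, and let $u^\pm=\pm\one_{(r'',T]}\one_{\{\xi_2>0\}}$. These controls agree up to the stopping time that equals $r''$ on $\{\xi_2>0\}$ and $T$ elsewhere. So $\beta(u^+)$ and $\beta(u^-)$ agree on $\{\xi_2\le0\}$. The martingales $M^\pm$ that correspond to $(u^\pm,\beta(u^\pm))$ therefore satisfy $M_t^+-M_t^-=2\kappa$ for $t\le r'$. By \eqref{psi}, $\psi(M_t^+)+\psi(M_t^-)\ge2c\kappa^2$. Averaging \eqref{expand} over $u^+$ and $u^-$, we get
$$W_i^-\ge y_i^0+c\kappa^2\eps\tau-\eta .$$

Now let $\alpha$ be a strategy for Player I. Put
$$\Lambda=\E_{r'}\Big[\chi_+(\xi_2)\int_0^T\theta_3(s)\alpha(0)_s\,ds\Big]\in[-\kappa,\kappa],\qquad v=-\kappa^{-1}\Lambda\,\one_{(r'',T]}\one_{\{\xi_2<0\}} .$$
As before, $\alpha(v)$ and $\alpha(0)$ agree on $\{\xi_2\ge0\}$. For the pair $(\alpha(v),v)$ we thus have $M_{r'}=\Lambda-\Lambda=0$, and so $M=0$ on $[0,r']$. By \eqref{expand},
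$$W_i^+\le y_i^0+\eta .$$
Hence $W_i^--W_i^+\ge\eps\big(c\kappa^2\tau-2C\tau^2-2\varpi(\eps)\big)$. This is positive if we choose first $\tau$ and then $\eps$ small enough.
\end{proof}

We also need two facts on ridge functions. The second is classical, see for instance \cite{BP}. We include the short proofs.

\begin{lemma}\label{ridge}
{\rm(i)} If $p$ is flat, then $p\,g(y)=h(py)+qy$ for some Lipschitz $h:\R\to\R$ and some row $q$.

{\rm(ii)} Let $p^1,\dots,p^k$ be nonzero, pairwise non-proportional rows, and let $h_1,\dots,h_k$ be Lipschitz. If $\sum_jh_j(p^jy)$ is affine in $y$, then every $h_j$ is affine.
\end{lemma}

\begin{proof}
(i) For each $y$, the map $w\mapsto p[g(y+w)-g(y)]$ is affine on every line of $\ker p$ and vanishes at $0$. Hence it is linear on $\ker p$. Since $g$ is Lipschitz, the maps that belong to two points $y$ have a bounded difference, so they coincide. Write this common map as $w\mapsto qw$. Then $p\,g(y)-qy$ is constant along $\ker p$.

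(ii) Choose $w_1$ with $p^1w_1=1$. For $j\ge2$ choose $w_j$ with $p^jw_j=0$ and $p^1w_j=1$. Applying $\partial_{w_1}^2\partial_{w_2}\cdots\partial_{w_k}$ to the sum in the sense of distributions, we find $h_1^{(k+1)}=0$. A Lipschitz polynomial is affine. The same argument applies to each $h_j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rigid}]
Clearly (a) implies (b).

\smallskip
\emph{Step 1: {\rm(b)} implies {\rm(c)}.} By Rademacher's theorem, $g$ is differentiable at some point $y^0$. Let $A=Dg(y^0)$ and $p_r=\mathbf e_i\exp(rA)$. By Proposition \ref{gap}, $p_r$ is flat for all $r\in(0,T)$.

Suppose first that $A_{ij}=0$ for all $j\ne i$. Then $p_r$ is a multiple of $\mathbf e_i$, and Lemma \ref{ridge}-(i) gives $g_i(y)=h(y_i)+qy$. Differentiating at $y^0$ in the directions $j\ne i$, we get $q_j=A_{ij}=0$. So $g_i$ depends on $y_i$ only.

Suppose next that $A_{ij}\ne0$ for some $j\ne i$. There is $r_0\in(0,T)$ such that the $(i,j)$ entry of $\exp(rA)$ is nonzero for $0<r<r_0$. By the group property, the rows $p_r$, $0<r<r_0$, are then pairwise non-proportional. Write $p_rg(y)=h_r(p_ry)+q_ry$. Any $m+1$ of these rows satisfy a nontrivial relation $\sum_la_lp_{r_l}=0$. It makes $\sum_la_lh_{r_l}(p_{r_l}y)$ linear in $y$, so by Lemma \ref{ridge}-(ii) some $h_{r_l}$ is affine. Thus $p_rg$ is affine for all but at most $m$ values of $r\in(0,r_0)$. By continuity it is affine for all $r\in[0,r_0]$.

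Let $\Pi$ be the span of $\{p_r:0\le r\le r_0\}$. It contains $\mathbf e_i$, and differentiation in $r$ shows that $\Pi A\subset\Pi$. For $p\in\Pi$ the function $p\,g$ is affine, and its gradient, computed at $y^0$, is $pA$. This is \eqref{aff}.

\smallskip
\emph{Step 2: {\rm(c)} implies {\rm(a)}.} If $g_i$ depends on $y_i$ only, then $Y^i$ solves a scalar BSDE with driver $g_i+\ell_i$. If \eqref{aff} holds, then $p_t=\mathbf e_i\exp(tA)$ stays in $\Pi$, and the product rule for $p_tY_t$ gives
$$J_i(u,v)=\E_0\Big[p_T\Phi(X_T)+\int_0^Tp_t\big(g(0)+\ell(t,X_t,u_t,v_t)\big)dt\Big].$$
In both cases we have a scalar game. It satisfies Isaacs' condition, by $(\mathbf I)$ with $q=\mathbf e_i$ or with $q=p_t$. The result of \cite{BHL} quoted above yields $W_i^-=W_i^+$.
\end{proof}

\section{Games with Mixed Strategies}

In this section all controls depend only on the noise after time $0$. We denote this noise by $\omega$, its canonical standard Borel space by $\Omega^\circ$, and its raw filtration by $(\mathcal F_t^\circ)$. Let $\omega\oplus_t\omega'$ be the path that has the increments of $\omega$ up to $t$ and those of $\omega'$ afterwards. By independence of increments, for every integrable function $\xi$ on $\Omega^\circ$,
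\begin{equation}\label{concat}
\E_t[\xi](\omega)=\int_{\Omega^\circ}\xi(\omega\oplus_t\omega')P(d\omega').
\end{equation}
The vector $Y_0$ is now deterministic, and by \eqref{mom} it lies in a fixed ball. At no extra cost we take the payoff
$$J(u,v):=\varphi(Y_0),\qquad\text{where }\varphi:\R^m\to\R\text{ is continuous}.$$
The game of Section 3 corresponds to $\varphi(y)=y_i$.

Let $\mathbf S(U)$ and $\mathbf S(V)$ be the sets of left-continuous step functions on $(0,T]$ with values in $U$ and $V$. On either set, let $\mathcal S_t$ be the $\sigma$-field generated by the evaluations at times $s\le t$.

\begin{definition}
Let $\pi=\{0=t_0<t_1<\dots\}$ be a finite partition of $[0,T]$, with mesh $|\pi|$. A $\pi$-strategy for Player I is a map $\alpha:\Omega^\circ\times\mathbf S(V)\to\mathbf S(U)$ such that $\alpha(\omega,v)$ is constant on each $(t_j,t_{j+1}]$, with a value that is $\mathcal F_{t_j}^\circ\otimes\mathcal S_{t_j}$-measurable. These maps form the set $\mathcal A_\pi$, and $\mathcal A_*:=\bigcup_\pi\mathcal A_\pi$. The sets $\mathcal B_\pi$ and $\mathcal B_*$ of Player II are defined symmetrically.
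\end{definition}

For $\alpha\in\mathcal A_*$ and $\beta\in\mathcal B_*$, the equations $u=\alpha(\omega,v)$, $v=\beta(\omega,u)$ have a unique solution, found by induction over the points of both partitions. It is a pair of predictable controls, which we call the \emph{play}. We write $J(\alpha,\beta)$ for its payoff.

A \emph{mixed strategy} is a finitely supported probability on one of these sets. We denote the set of such probabilities by $\Delta(\cdot)$, and we put
$$J(\mathbf a,\mathbf b):=\sum_{\alpha,\beta}\mathbf a(\alpha)\mathbf b(\beta)J(\alpha,\beta).$$
So each player draws a strategy in private and then observes the noise and the past actions of the opponent. The draws are averaged after the BSDE has been solved.

\subsection{Existence Theorem along a Partition}

\begin{theorem}\label{mixed}
Under $(\mathbf{H1})$ and $(\mathbf{H2})$, for every partition $\pi$,
$$\sup_{\mathbf a\in\Delta(\mathcal A_\pi)}\ \inf_{\mathbf b\in\Delta(\mathcal B_\pi)}J(\mathbf a,\mathbf b)=\inf_{\mathbf b\in\Delta(\mathcal B_\pi)}\ \sup_{\mathbf a\in\Delta(\mathcal A_\pi)}J(\mathbf a,\mathbf b)=:\mathbb W_\pi .$$
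\end{theorem}

The proof rests on a class of functions of $(\alpha,\beta)$ that is stable under all the operations in \eqref{cond}. Let $S$, $S'$ denote standard Borel spaces with finite measures. A \emph{kernel} on $S$ is a family $\zeta=(\zeta^{\alpha\beta})_{\alpha\in\mathcal A_\pi,\beta\in\mathcal B_\pi}$ in $L^1(S)$ such that
$$\|\zeta\|:=\sup_{\alpha,\beta}\|\zeta^{\alpha\beta}\|_{L^1(S)}<\infty .$$
A kernel is \emph{split} if
$$\zeta^{\alpha\beta}=\langle\Xi^\alpha,\Upsilon^\beta\rangle_{\mathbb H}\quad\text{a.e.},$$
where $\mathbb H$ is a separable real Hilbert space and the maps $\Xi^\alpha,\Upsilon^\beta:S\to\mathbb H$ are measurable and bounded by a common constant. Let $\mathscr H(S)$ be the closure of the split kernels for the norm $\|\cdot\|$. When $S$ is one point of mass one, we write $\mathscr H_0$.

\begin{lemma}\label{alg}
{\rm(i)} $\mathscr H(S)$ is a closed vector space. It contains the integrable functions that do not depend on $(\alpha,\beta)$, and it is stable under multiplication by split kernels.

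{\rm(ii)} Let $h:S\times\R^m\to\R$ be measurable and uniformly Lipschitz in the second variable, with $h(\cdot,0)\in L^1(S)$. If $\zeta\in\mathscr H(S)^m$, then $h(\cdot,\zeta)\in\mathscr H(S)$.

{\rm(iii)} If $\Psi:S'\to S$ maps the measure of $S'$ to a multiple of the measure of $S$, then composition with $\Psi$ maps $\mathscr H(S)$ into $\mathscr H(S')$. Integration over $S'$ maps $\mathscr H(S\times S')$ into $\mathscr H(S)$.

{\rm(iv)} Every payoff in $\mathscr H_0$ satisfies the minimax equality of Theorem \ref{mixed}.
\end{lemma}

\begin{proof}
(i) Direct sums and tensor products of Hilbert spaces show that the split kernels form an algebra. This algebra contains the bounded functions that do not depend on $(\alpha,\beta)$, and each of its elements is uniformly bounded. The assertions follow by approximation.

(ii) By the Lipschitz property we may assume that the components of $\zeta$ are split. Then $\zeta$ takes values in a compact ball. Take a finite continuous partition of unity $(\phi_l)$ on this ball, with $\phi_l$ supported within distance $\eps$ of a point $y_l$. Then
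$$\Big|h(\cdot,\zeta)-\sum_lh(\cdot,y_l)\phi_l(\zeta)\Big|\le C\eps .$$
Each $\phi_l$ is a uniform limit of polynomials on the ball, and a polynomial in $\zeta$ is split. By (i), the sum belongs to $\mathscr H(S)$.

(iii) Both operations are bounded for $\|\cdot\|$, so it suffices to show that they preserve split kernels. For composition this is clear. For integration we have
$$\int_{S'}\langle\Xi^\alpha(s,s'),\Upsilon^\beta(s,s')\rangle_{\mathbb H}\,ds'=\langle\Xi^\alpha(s,\cdot),\Upsilon^\beta(s,\cdot)\rangle_{L^2(S';\mathbb H)} .$$
The space $L^2(S';\mathbb H)$ is separable. The two factors are bounded, and they are measurable in $s$ by the theorems of Fubini and Pettis.

(iv) Both sides of the equality are $1$-Lipschitz functions of the payoff for $\|\cdot\|$. So we may assume that $J(\alpha,\beta)=\langle\Xi^\alpha,\Upsilon^\beta\rangle_{\mathbb H}$. Choosing mixed strategies then amounts to choosing points in the convex hulls of $\{\Xi^\alpha\}$ and of $\{\Upsilon^\beta\}$. These hulls are bounded, so neither side changes if we pass to their closures. The closures are convex and weakly compact, and the inner product is weakly continuous and linear in each variable. Sion's minimax theorem \cite{Sion} gives the equality.
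\end{proof}

By \eqref{concat}, a product of conditional expectations is an integral over several independent continuations of the same past. Lemma \ref{alg} is thus an abstract form of the branching representation of polynomial nonlinearities, due to McKean \cite{McK} and applied to BSDEs in \cite{HTT}. We use it to separate the two players.

\begin{proof}[\bf Proof of Theorem \ref{mixed}]
\emph{Step 1: $U$ and $V$ are finite.} Let $S=[0,T]\times\Omega^\circ$, with the measure $dt\otimes P$. There are finitely many pairs $\mathbf c=(\mathbf u,\mathbf v)$ of deterministic paths that are constant on the intervals of $\pi$. The indicator of the event that the play of $(\alpha,\beta)$ equals $\mathbf c$ is
$$I_{\mathbf c}^{\alpha\beta}(\omega)=\one_{\{\alpha(\omega,\mathbf v)=\mathbf u\}}\,\one_{\{\beta(\omega,\mathbf u)=\mathbf v\}},$$
which is a split kernel.

Let $X^{\mathbf c}$ be the state under the deterministic controls $\mathbf c$. The event that the play agrees with $\mathbf c$ on $(0,t_{j+1}]$ belongs to $\mathcal F_{t_j}^\circ$. So pathwise uniqueness and induction on $j$ show that the state $X$ of the play equals $X^{\mathbf c}$ a.s.\ on $\{I_{\mathbf c}=1\}$. By Lemma \ref{alg}-(i) and (ii), for every $\zeta\in\mathscr H(S)^m$ the two kernels
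$$\Phi(X_T)=\sum_{\mathbf c}I_{\mathbf c}\,\Phi(X_T^{\mathbf c}),\qquad f[\zeta]:=f(t,X_t,\zeta_t,u_t,v_t)=\sum_{\mathbf c}I_{\mathbf c}\,f(t,X_t^{\mathbf c},\zeta_t,\mathbf u_t,\mathbf v_t)$$
belong to $\mathscr H(S)^m$.

In view of \eqref{concat}, the Picard iterates of \eqref{cond} are $Y^{(0)}=0$ and
$$Y_t^{(l+1)}(\omega)=\int_S\Big(\frac1T\Phi(X_T)(\omega\oplus_t\omega')+\one_{\{s>t\}}f[Y^{(l)}](s,\omega\oplus_t\omega')\Big)ds\,P(d\omega').$$
The map $(t,\omega,s,\omega')\mapsto(s,\omega\oplus_t\omega')$ sends the measure of $S\times S$ to $T$ times the measure of $S$. By Lemma \ref{alg}-(i), (iii) and induction, $Y^{(l)}\in\mathscr H(S)^m$ for all $l$. Moreover,
$$\E|Y_t-Y_t^{(l+1)}|\le L\int_t^T\E|Y_s-Y_s^{(l)}|ds .$$
With \eqref{mom} this gives $\|Y-Y^{(l)}\|\le C(LT)^l/l!$, and so $Y\in\mathscr H(S)^m$. Hence
$$Y_0=\E\Big[\Phi(X_T)+\int_0^Tf[Y]\,ds\Big]\in\mathscr H_0^m .$$
On a ball, $\varphi$ is a uniform limit of Lipschitz functions. Therefore $J\in\mathscr H_0$, and Lemma \ref{alg}-(iv) applies.

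\smallskip
\emph{Step 2: $U$ and $V$ are compact.} Suppose that two pairs of controls are at distance at most $\eps$ for all $(t,\omega)$. Then their payoffs differ by at most some $\varpi(\eps)$, which tends to $0$ with $\eps$. Indeed, consider the largest change of $b,\sigma,f$, and of $\gamma$ in $L^2(\nu)$, caused by moving the actions by $\eps$. As a function of $(x,y)$ it has linear growth uniformly in $\eps$, and it tends to $0$ locally uniformly. The claim follows from \eqref{mom} and the usual $L^2$ stability estimates.

Take finite $\eps$-nets of $U$ and $V$, and let $[\,\cdot\,]$ be a Borel projection onto a nearest point of the net. By Step 1, the game with actions in the nets has a mixed value $\mathbb W'$. To a strategy $\beta'$ of that game we associate $\beta(\omega,u)=\beta'(\omega,[u])$, which belongs to $\mathcal B_\pi$. To $\alpha\in\mathcal A_\pi$ we associate the strategy $\alpha'(\omega,v)=[\alpha(\omega,v)]$ of the game on the nets. If $(u,v)$ is the play of $(\alpha,\beta)$, then $([u],v)$ is the play of $(\alpha',\beta')$. Hence $\inf_{\mathbf b}\sup_{\mathbf a}J\le\mathbb W'+\varpi(\eps)$. By symmetry, $\sup_{\mathbf a}\inf_{\mathbf b}J\ge\mathbb W'-\varpi(\eps)$. Letting $\eps\to0$ gives $\inf\sup\le\sup\inf$, and the reverse inequality always holds.
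\end{proof}

\subsection{The Value in Continuous Time}

From now on we assume the following.
\begin{description}
\item[$(\mathbf{H3})$] The coefficients $\sigma$ and $\gamma$ do not depend on $(u,v)$.
\end{description}
For $z=(x,y)\in\R^{n+m}$, let $F(t,z,u,v)\in\R^{n+m}$ be the column formed by $b(t,x,u,v)$ and $f(t,x,y,u,v)$. For $k\ge1$, \emph{Isaacs' condition of order $k$} reads as follows.
\begin{description}
\item[$(\mathbf I_k)$] For all $t\in[0,T]$, all $z_1,\dots,z_k\in\R^{n+m}$ and all rows $q_1,\dots,q_k$,
$$\max_{u\in U}\min_{v\in V}\sum_{l=1}^kq_lF(t,z_l,u,v)=\min_{v\in V}\max_{u\in U}\sum_{l=1}^kq_lF(t,z_l,u,v).$$
\end{description}
Under $(\mathbf{H3})$, condition $(\mathbf I_1)$ contains the usual Isaacs' condition for every regime. Conditions that involve several states at once are known from games with an unknown initial position, see \cite{CQ,Wu}. All the conditions $(\mathbf I_k)$ hold if $F$ is the sum of a function of $(t,z,u)$ and a function of $(t,z,v)$.

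\begin{theorem}\label{limit}
Assume $(\mathbf{H1})$-$(\mathbf{H3})$.

{\rm(i)} The limit $\mathbb W:=\lim_{|\pi|\to0}\mathbb W_\pi$ exists.

{\rm(ii)} If $(\mathbf I_k)$ holds for every $k\ge1$, then
$$\sup_{\mathbf a\in\Delta(\mathcal A_*)}\ \inf_{\mathbf b\in\Delta(\mathcal B_*)}J(\mathbf a,\mathbf b)=\inf_{\mathbf b\in\Delta(\mathcal B_*)}\ \sup_{\mathbf a\in\Delta(\mathcal A_*)}J(\mathbf a,\mathbf b)=\mathbb W .$$
\end{theorem}

\begin{remark}
The games of Proposition \ref{gap} satisfy all these assumptions. The replies used in Step 4 of its proof are step processes, so the same bounds show that these games have no value on $\mathcal A_*\times\mathcal B_*$. Thus mixing cannot be dropped in {\rm(ii)}.
\end{remark}

We prepare the proof with two lemmas. Given a continuous vector-valued function $\mathbf F$ on $[0,T]\times U\times V$ and two pairs of controls $(u,v)$ and $(\hat u,\hat v)$, put
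\begin{equation}\label{Gamma}
\Gamma_t:=\int_0^t\big(\mathbf F(s,u_s,v_s)-\mathbf F(s,\hat u_s,\hat v_s)\big)ds .
\end{equation}
The first lemma says that finitely many such integrals almost determine the difference of the payoffs. It is proved in the Appendix.

\begin{lemma}\label{average}
Assume $(\mathbf{H1})$-$(\mathbf{H3})$, and let $\eps>0$. There are points $z_1,\dots,z_k$, finitely many times $s_j$ and a constant $C_\eps$ such that, with $\mathbf F(t,u,v)=(F(t,z_l,u,v))_{1\le l\le k}$ and for all controls,
$$|J(u,v)-J(\hat u,\hat v)|\le\eps+C_\eps\sum_j\big(\E|\Gamma_{s_j}|^2\big)^{1/2}.$$
\end{lemma}

The second lemma lets Player II keep $\Gamma$ small, when $(u,v)$ is the real play and $(\hat u,\hat v)$ is an imagined one. He receives $u$ from his opponent and $\hat v$ from a good strategy of the imagined game, and he chooses $v$ and $\hat u$. This is a version of the control with a guide of Krasovskii and Subbotin \cite{KS}. It matters here that the rule for $(v,\hat u)$ does not depend on the strategies in use, so that it reveals nothing further about the private draw.

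Let $\pi=\{t_j\}$ and $\hat\pi=\{\hat t_j\}$ be partitions. A \emph{link} is a map $\mathcal T:(u,\hat v)\mapsto(v,\hat u)$ on pairs of measurable paths with two properties. First, $v$ is constant on the intervals of $\pi$, and $\hat u$ on those of $\hat\pi$. Second, each of these constants is a Borel function of the value of $\Gamma$ at the left endpoint of its interval. For $\alpha\in\mathcal A_*$ and $\hat\beta\in\mathcal B_{\hat\pi}$, the system
\begin{equation}\label{loop}
(v,\hat u)=\mathcal T(u,\hat v),\qquad u=\alpha(\omega,v),\qquad\hat v=\hat\beta(\omega,\hat u)
\end{equation}
has a unique solution, by induction over the points of the three partitions.

\begin{lemma}\label{link}
Let $\mathbf F$ be continuous and let $\eta>0$. There is $h_0>0$ such that the following holds whenever $|\pi|,|\hat\pi|\le h_0$.

{\rm(i)} There are links $\mathcal T_\varsigma$, indexed by a random variable $\varsigma$ on an auxiliary finite probability space with expectation $\E^\varsigma$, with this property: for all $\alpha\in\mathcal A_\pi$, $\hat\beta\in\mathcal B_{\hat\pi}$, $\omega$ and $t$, the solution of \eqref{loop} satisfies $\E^\varsigma|\Gamma_t|^2\le12T\eta$.

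{\rm(ii)} If $q\mathbf F(t,\cdot,\cdot)$ has a saddle point in $U\times V$ for all $t$ and all rows $q$, there is a single link such that $|\Gamma_t|^2\le12T\eta$ for all inputs $(u,\hat v)$ and all $t$.
\end{lemma}

\begin{proof}
We regard $\Gamma_t$ as a row. It is Lipschitz in $t$ with constant $2\max|\mathbf F|$, so it stays in a fixed compact ball $\mathcal O$. Let $\val(t,q)$ be the mixed value of the continuous game $q\mathbf F(t,\cdot,\cdot)$ on $U\times V$, in which $u$ maximizes. This function is uniformly continuous on $[0,T]\times\mathcal O$.

Divide $[0,T]\times\mathcal O$ into finitely many small Borel cells. By uniform continuity we can choose finitely supported $\eta$-optimal mixed actions $\mathsf m^U_{t,q}$ and $\mathsf m^V_{t,q}$ that are constant on each cell. In case (ii) we take them to be Dirac masses. Choose $h_0$ such that, over a time span of length $h_0$, neither $\val(t,\Gamma_t)$ nor $\Gamma_t\mathbf F(t,u,v)$, for fixed $(u,v)$, can change by more than $\eta$.

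Let $\varsigma$ consist of independent samples: for each point of $\pi$, one from each of the finitely many laws $\mathsf m^V$, and for each point of $\hat\pi$, one from each of the laws $\mathsf m^U$. The link $\mathcal T_\varsigma$ is defined as follows. On $(t_j,t_{j+1}]$, the control $v$ equals the sample attached to $t_j$ of the law $\mathsf m^V_{t_j,\Gamma_{t_j}}$. On $(\hat t_j,\hat t_{j+1}]$, the control $\hat u$ equals the sample attached to $\hat t_j$ of the law $\mathsf m^U_{\hat t_j,\Gamma_{\hat t_j}}$.

Fix $\omega$ and let $t\in(t_j,t_{j+1}]$. Since $\alpha\in\mathcal A_\pi$, both $u_t$ and $\Gamma_{t_j}$ depend only on samples attached to times strictly before $t_j$. Hence
\begin{align*}
\E^\varsigma\big[\Gamma_t\mathbf F(t,u_t,v_t)\big]&\le\E^\varsigma\big[\Gamma_{t_j}\mathbf F(t_j,u_t,v_t)\big]+\eta\\
&\le\E^\varsigma\big[\val(t_j,\Gamma_{t_j})\big]+2\eta\ \le\ \E^\varsigma\big[\val(t,\Gamma_t)\big]+3\eta .
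\end{align*}
Since $\hat\beta\in\mathcal B_{\hat\pi}$, the same argument along $\hat\pi$ gives
$$\E^\varsigma\big[\Gamma_t\mathbf F(t,\hat u_t,\hat v_t)\big]\ge\E^\varsigma\big[\val(t,\Gamma_t)\big]-3\eta .$$
By \eqref{Gamma}, $\frac{d}{dt}\E^\varsigma|\Gamma_t|^2\le12\eta$ for a.e.\ $t$, which proves (i). In case (ii) the samples are deterministic, and the same inequalities hold without expectation for arbitrary $u_t$ and $\hat v_t$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{limit}]
Let $\eps>0$, and take $\mathbf F$, $s_j$ and $C_\eps$ from Lemma \ref{average}. Choose $\eta$ such that $C_\eps\sum_j(12T\eta)^{1/2}\le\eps$, and take $h_0$ from Lemma \ref{link}. Let $|\pi|,|\hat\pi|\le h_0$.

\smallskip
\emph{Step 1: proof of {\rm(i)}.} We read \eqref{loop}, with $\mathcal T=\mathcal T_\varsigma$, in two ways. For a given path $u$, the first and the third equation determine $v$. This defines a strategy $\beta_\varsigma\in\mathcal B_\pi$, which depends on $\hat\beta$ but not on $\alpha$. For a given path $\hat v$, the first and the second equation determine $\hat u$. This defines a strategy $\hat\alpha_\varsigma\in\mathcal A_{\hat\pi}$, which depends on $\alpha$ but not on $\hat\beta$.

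In the solution of the full system, $(u,v)$ is the play of $(\alpha,\beta_\varsigma)$ and $(\hat u,\hat v)$ is the play of $(\hat\alpha_\varsigma,\hat\beta)$. Lemma \ref{average}, Lemma \ref{link}-(i) and Jensen's inequality give
$$\E^\varsigma J(\alpha,\beta_\varsigma)\le\E^\varsigma J(\hat\alpha_\varsigma,\hat\beta)+2\eps,\qquad\alpha\in\mathcal A_\pi,\ \hat\beta\in\mathcal B_{\hat\pi}.$$
By Theorem \ref{mixed} there is $\hat{\mathbf b}\in\Delta(\mathcal B_{\hat\pi})$ with $J(\hat\alpha,\hat{\mathbf b})\le\mathbb W_{\hat\pi}+\eps$ for all $\hat\alpha\in\mathcal A_{\hat\pi}$. Draw $\hat\beta$ from $\hat{\mathbf b}$, independently of $\varsigma$, and let $\mathbf b\in\Delta(\mathcal B_\pi)$ be the law of $\beta_\varsigma$. Because $\hat\alpha_\varsigma$ does not depend on $\hat\beta$,
\begin{equation}\label{transfer}
J(\alpha,\mathbf b)\le\E^\varsigma J(\hat\alpha_\varsigma,\hat{\mathbf b})+2\eps\le\mathbb W_{\hat\pi}+3\eps
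\end{equation}
for all $\alpha\in\mathcal A_\pi$. Thus $\mathbb W_\pi\le\mathbb W_{\hat\pi}+3\eps$ for any two partitions of mesh at most $h_0$. So the limit exists.

\smallskip
\emph{Step 2: proof of {\rm(ii)}.} By $(\mathbf I_k)$ we may use the link of Lemma \ref{link}-(ii). Then \eqref{transfer} holds for all $\alpha\in\mathcal A_*$. Letting $|\hat\pi|\to0$ and then $\eps\to0$, we get $\inf_{\mathbf b}\sup_{\mathbf a}J\le\mathbb W$. The assumptions are preserved if we exchange the players and replace $\varphi$ by $-\varphi$. By Theorem \ref{mixed}, this changes $\mathbb W_\pi$ into $-\mathbb W_\pi$. Hence $\sup_{\mathbf a}\inf_{\mathbf b}J\ge\mathbb W$ as well.
\end{proof}

The same link shows what role the stopping times play in Definition \ref{strat}. Call a map a \emph{weak strategy} if it has the property of that definition for deterministic $S$ only, as in \cite{FS}. Such a strategy may react to what the opponent would have done on events that did not occur.

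\begin{theorem}\label{det}
Assume $(\mathbf{H1})$-$(\mathbf{H3})$ and $(\mathbf I_k)$ for every $k\ge1$. Then, with $\alpha$ and $\beta$ ranging over the weak strategies,
$$\inf_\beta\sup_uJ(u,\beta(u))=\sup_\alpha\inf_vJ(\alpha(v),v).$$
\end{theorem}

\begin{proof}
Denote the left side by $\widetilde W^-$ and the right side by $\widetilde W^+$. Given $\eps>0$, take the link $\mathcal T$ of Step 2 above, with $\hat\pi=\pi$. Whenever $(v,\hat u)=\mathcal T(u,\hat v)$, we have $|J(u,v)-J(\hat u,\hat v)|\le2\eps$.

The output of $\mathcal T$ up to $t_{j+1}$ depends only on its input up to $t_j$. So for weak strategies $\alpha$ and $\beta$, the equation $(v,\hat u)=\mathcal T(\alpha(v),\beta(\hat u))$ can be solved interval by interval. Its solution satisfies $J(\alpha(v),v)\le J(\hat u,\beta(\hat u))+2\eps$. Hence $\widetilde W^+\le\widetilde W^-+2\eps$.

For the converse, consider the following game of perfect information. At stage $j$, Player I and then Player II announce $\mathcal F_{t_j}^\circ$-measurable random variables, up to null sets, as the values of $\hat u$ and $\hat v$ on $(t_j,t_{j+1}]$. The payoff is $J(\hat u,\hat v)$. This game has finitely many stages and a bounded payoff. By backward induction it has a value $w$, and both players have pure $\eps$-optimal strategies.

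Let $\hat v$ be the reply of such a strategy of Player II to $\hat u$, and solve $(v,\hat u)=\mathcal T(u,\hat v)$ interval by interval. The map $u\mapsto v$ is a weak strategy, and $J(u,v)\le w+3\eps$ for all $u$. So $\widetilde W^-\le w+3\eps$. With the players exchanged, the same construction gives $\widetilde W^+\ge w-3\eps$; here $\pi$ is taken fine enough for both links. Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

In particular, the games of Proposition \ref{gap} have a value in weak strategies, but not in the strategies of Definition \ref{strat}.

\subsection{The Order of Isaacs' Condition}

We finally show that no single condition $(\mathbf I_k)$ suffices in Theorem \ref{limit}-(ii), even for drivers with the monotonicity required in \cite{LLLW}.

\begin{theorem}\label{order}
For every $k\ge1$ there is a game with $m=2$ and $J=Y_0^1$ that satisfies $(\mathbf{H1})$-$(\mathbf{H3})$ and $(\mathbf I_k)$, in which $f_i$ is nondecreasing in $y_j$ for $j\ne i$, and for which
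$$\sup_{\mathbf a\in\Delta(\mathcal A_*)}\ \inf_{\mathbf b\in\Delta(\mathcal B_*)}J(\mathbf a,\mathbf b)=0,\qquad\inf_{\mathbf b\in\Delta(\mathcal B_*)}\ \sup_{\mathbf a\in\Delta(\mathcal A_*)}J(\mathbf a,\mathbf b)\ge\frac1{k+1}.$$
\end{theorem}

\begin{proof}
Take $U=V=\{0,1,\dots,k\}$, and let $b,\sigma,\gamma,\Phi$ vanish. Let $\theta_1,\theta_2$ be continuous probability densities supported in $[0,T/2]$ and $[T/2,T]$. With $\psi(z)=(1-2|z|)^+$ and $c=2\max\theta_1$, put
$$f_1=\theta_1(t)\one_{\{u=v\}}\psi(y_2-u)+c\big(y_2-t\theta_2(t)u\big),\qquad f_2=\theta_2(t)u .$$
The choice of $c$ gives the monotonicity. We have $Y_t^2=\E_t\int_t^T\theta_2(s)u_sds$. By Fubini's theorem, the second term of $f_1$ contributes nothing to $Y_0^1$. Thus
$$J(u,v)=\E\int_0^{T/2}\theta_1(t)\one_{\{u_t=v_t\}}\psi(Y_t^2-u_t)dt\ \ge0 .$$

We check $(\mathbf I_k)$. For $t\ge T/2$ the driver does not depend on $v$. For $t<T/2$, the game in $(\mathbf I_k)$ is a constant plus a diagonal matrix of size $k+1$. Each point $z_l$ contributes to at most one diagonal entry. So some diagonal entry is zero, and it is a saddle point.

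Now fix a mixed strategy of one player. There is a partition $\{t_j\}$, containing $T/2$, on whose intervals all the controls produced by this strategy are constant. For small $h>0$, the opponent can read the current action at time $t_j+h$ and answer it on $(t_j+h,t_{j+1}]$.

If the opponent is Player II, he answers with a different action, and the payoff is $O(h)$. This gives the first assertion. If the opponent is Player I, he answers with the same action until $T/2$ and then plays a constant $l\in U$. In that case $Y^2=l$ on $[0,T/2]$, while the play on this interval does not depend on $l$. Since $\sum_{l=0}^k\psi(l-u_t)=1$, the $k+1$ payoffs add up to at least $1-O(h)$. This gives the second assertion.
\end{proof}

\section{Appendix: Proof of Lemma \ref{average}}

We write $\|\cdot\|_2$ for the norm of $L^2(P)$. The constants $C$ depend only on the data. Let $\Theta=(X,Y)$ and $(\hat X,\hat Y)$ be the solutions for $(u,v)$ and for $(\hat u,\hat v)$, and put
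$$R_t=(R_t^b,R_t^f):=\int_0^t\big(F(s,\Theta_s,u_s,v_s)-F(s,\Theta_s,\hat u_s,\hat v_s)\big)ds .$$

\emph{Step 1: stability.} By $(\mathbf{H3})$, the process $X-\hat X-R^b$ is a sum of integrals whose integrands are bounded by $L|X-\hat X|$, with an additional factor $1\wedge|e|$ in the jump term. The It\^o isometry and Gronwall's lemma give $\sup_t\|X_t-\hat X_t\|_2\le C\sup_t\|R_t\|_2$. By \eqref{cond},
$$\|Y_t-\hat Y_t\|_2\le L\|X_T-\hat X_T\|_2+\|R_T^f-R_t^f\|_2+L\int_t^T\big(\|X_s-\hat X_s\|_2+\|Y_s-\hat Y_s\|_2\big)ds .$$
A second application of Gronwall's lemma yields
\begin{equation}\label{stab}
|Y_0-\hat Y_0|\le C\sup_t\|R_t\|_2 .
\end{equation}

\emph{Step 2: discretization of $\Theta$.} Let $s_j=jh$ be a uniform partition of $[0,T]$ with $h\le1$. By \eqref{sys} and \eqref{mom}, $\Theta_t=\Theta_0+\int_0^ta_sds+\mathcal M_t$, where $\mathcal M$ is a martingale and $\sup_s\|a_s\|_2+\|\mathcal M_T\|_2\le C$. For $s\in[s_j,s_{j+1}]$ we have
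$$\|\Theta_s-\Theta_{s_j}\|_2^2\le Ch^2+2\|\mathcal M_{s_{j+1}}-\mathcal M_{s_j}\|_2^2 .$$
The increments of $\mathcal M$ are orthogonal, so
\begin{equation}\label{reg}
\sum_j\int_{s_j}^{s_{j+1}}\|\Theta_s-\Theta_{s_j}\|_2^2\,ds\le Ch .
\end{equation}
By \eqref{mom} there is a Borel map $Q$ on $\R^{n+m}$, with finitely many values $z_1,\dots,z_k$, such that $\|Q(\Theta_t)-\Theta_t\|_2^2\le h$ for all $t$ and all controls. It suffices to project a large ball onto a fine net and to map its complement to $0$.

\smallskip
\emph{Step 3: conclusion.} Let $t\in[s_l,s_{l+1}]$. By \eqref{reg}, the choice of $Q$, and the Lipschitz continuity and linear growth of $F$,
$$\Big\|R_t-\sum_{j<l}\int_{s_j}^{s_{j+1}}\big(F(s,Q(\Theta_{s_j}),u_s,v_s)-F(s,Q(\Theta_{s_j}),\hat u_s,\hat v_s)\big)ds\Big\|_2\le C\sqrt h .$$
For each $\omega$, the $j$-th integral is one of the $k$ blocks of $\Gamma_{s_{j+1}}-\Gamma_{s_j}$. With \eqref{stab} we obtain
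$$|Y_0-\hat Y_0|\le C\sqrt h+C\sum_j\|\Gamma_{s_j}\|_2 .$$
On the ball that contains all possible values of $Y_0$, we have $|\varphi(y)-\varphi(y')|\le\eps/2+L_\eps|y-y'|$ for some constant $L_\eps$. Choosing $h$ with $L_\eps C\sqrt h\le\eps/2$ completes the proof. \qed

\end{document}
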